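# Transformer Depth Up-Scaling at the Optimal Rate: A Quadratic-Variation Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth up-scaling initializes a deep Transformer from copies of the blocks of a trained depth-$L$ model. Scaled stacking makes $M$ copies of each block and multiplies their residual outputs by the gate $1/M$. For residuals of size $1/L$, it is known to preserve terminal states and directional derivatives up to $\mathcal O(L^{-1})$. We reduce both errors to $\mathcal O(L^{-2})$, uniformly over $M\ge3$, with the same architecture and cost. Our rule, *signed stacking*, uses gates of magnitude about $M^{-1/2}$ whose sum and sum of squares both equal one. We also treat random initializations of size $L^{-\beta}$, $\frac12\le\beta\le1$, with arbitrary smooth trained corrections of size $1/L$. There the error is $\mathcal O(L^{-2\beta})$, a factor $L$ below the worst-case error of scaled stacking. At $\beta=\frac12$, scaled stacking can fail to be consistent, while signed stacking has error $\mathcal O(L^{-1})$. The forward rates are optimal: no arrangement of copies with gate magnitudes at most $\gamma<1$ does better, whatever its depth.

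## 1 Introduction

Growing a trained checkpoint can be much cheaper than training a large language model from scratch (Du et al., 2024). Inserting blocks with zero output preserves the function exactly (Chen et al., 2016; Wu et al., 2024), but leaves all of the computation in the old blocks. Duplication makes every block active, and performed better in the comparison of Du et al. (2024). Its price is a change in the function.

The closest earlier work, and the best guarantee for duplication that we know of, is Han et al. (2026). They read a Transformer as an Euler discretization and refine its grid, as Chang et al. (2018) and Queiruga et al. (2020) did for ResNets. Assuming residuals of size $1/L$, their Theorems 3 and 4 give forward and backward errors $\mathcal O(L^{-1})$ for scaled stacking, uniformly in $M$. Chen et al. (2026) use similar damped substeps to loop frozen models.

Grid refinement converges to the flow of each residual field, whereas the checkpoint was trained to take one Euler step. The gap is visible in practice. Ivars Grimalt (2026) reports relative distances of 0.2 to 0.4 in trained vision models, and higher-order solvers reach the same displaced limit. Moreover, the $1/L$ hypothesis excludes the $L^{-1/2}$ scaling of Depth-$\mu$P (Yang et al., 2024).

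We trace the gap to the sum of the squared gates. This quadratic variation is $1$ for the original block and $1/M$ after scaled stacking. Negative gates allow us to restore it while keeping every copy small and active. The resulting worst-case terminal-state errors are as follows.

| Residual scale | Scaled stacking | Signed stacking |
|---|---|---|
| $L^{-1}$ | $\Theta(L^{-1})$ (upper bound by Han et al.) | $\Theta(L^{-2})$ |
| $L^{-\beta}$, $\frac12<\beta<1$ | $\Theta(L^{1-2\beta})$ | $\Theta(L^{-2\beta})$ |
| $L^{-1/2}$ | $\Theta(1)$ | $\Theta(L^{-1})$ |

**Contributions.**

1. Under the hypotheses of Han et al. (2026), we obtain terminal-state error $\mathcal O(L^{-2})$ and KL divergence $\mathcal O(L^{-4})$ (Theorem 1).
2. For smooth blocks and every $\beta\in[\frac12,1]$, we obtain error $\mathcal O(L^{-2\beta})$ for states, adjoints and directional derivatives (Theorems 2 and 3).
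3. We prove matching forward lower bounds. They also show that negative gates, and gates as large as $M^{-1/2}$, are needed to beat the rate of scaled stacking (Theorem 4).

## 2 Background

### Gated Transformer Dynamics

States lie in $\mathbb R^{T\times d}$ with the Euclidean norm. We write $\|g\|_{C^r}$ for the largest supremum norm of the derivatives of $g$ of orders $0,\dots,r$.

Let $A_k(x,\theta)$ and $F_k(x,\theta)$ be the pre-norm attention and feed-forward residuals of block $k$. We omit $\theta$ at its trained value $\theta_k$. The serial block with gate $t\in\mathbb R$ is

$$\Psi_{k,t}(x):=x+tA_k(x)+tF_k\big(x+tA_k(x)\big).\tag{1}$$

This is an ordinary Transformer block whose two output matrices are multiplied by $t$. The base model is $x_{k+1}=B_k(x_k)$, $0\le k<L$, with $B_k:=\Psi_{k,1}$.

The prediction is $p=\operatorname{softmax}(\operatorname{Norm}(x_L)V_{\rm de})$, read at the last position, and $\ell(x_L)$ is its cross-entropy loss. The normalization has a fixed positive stabilizing constant, so it is bounded together with each of its derivatives.

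**Assumption 1.** *The embedded inputs and the readout satisfy $\|x_0\|,\|V_{\rm de}\|\le R$, with $R$ independent of $L$.*

### Residual Scales of Trained Transformers

**Assumption 2** (Scale $1/L$)**.** *There are $R_1<R_2$ and $\Lambda$, independent of $L$ and $k$, with the following properties. The base states after every sublayer lie in the ball of radius $R_1$, as does $x_0$. On the ball of radius $R_2$, the maps $LA_k$ and $LF_k$, their Jacobians, and the Lipschitz constants of those Jacobians are bounded by $\Lambda$.*

Both assumptions follow from Assumptions 1–3 of Han et al. (2026), using the two balls of their Lemma 1. Larger residuals can also be stable, through cancellation between layers (Cohen et al., 2021; Marion et al., 2022). Fix $\beta\in[\frac12,1]$ and put

$$h:=L^{-1},\qquad u:=L^{-\beta},\qquad\text{so that}\quad u^2\le h\le u.$$

**Assumption 3** (Scale $L^{-\beta}$)**.** *For independent uniform signs $\sigma_0,\dots,\sigma_{L-1}$,*

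$$A_k(x,\theta)=u\sigma_kA_k^0(x)+h\tilde A_k(x,\theta),\qquad F_k(x,\theta)=u\sigma_kF_k^0(x)+h\tilde F_k(x,\theta).$$

*The maps $A_k^0,F_k^0$ are nonrandom. All four maps $A_k^0,F_k^0,\tilde A_k,\tilde F_k$ have $C^9$ norm at most $\Lambda$ on $\mathbb R^{T\times d}\times\{\|\theta-\theta_k\|\le1\}$. The trained objects $\tilde A_k,\tilde F_k,\theta_k,x_0,V_{\rm de}$ may depend arbitrarily on all the signs.*

The case $\beta=1$, $A_k^0=F_k^0=0$ is a smooth version of Assumption 2 and involves no randomness.

For general $\beta$, consider sublayers $L^{-\beta}\mathcal A(x,\omega_k+L^{\beta-1}\theta_k)$ with softmax attention or smooth activations. Suppose the initial weights $\omega_k$ are bounded and independent, with laws invariant under negating the output matrices. Write each pair of output matrices as an independent sign times a copy of that pair, and condition on the initialization apart from these signs. Assumption 3 then holds for all bounded $\theta_k$, with

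$$\tilde A_k(x,\theta)=\int_0^1\partial_\omega\mathcal A(x,\omega_k+sL^{\beta-1}\theta)\,\theta\,ds.$$

It therefore covers any training run that moves each block's weights by $\mathcal O(L^{\beta-1})$. At $\beta=\frac12$ this is the update scale of Depth-$\mu$P.

## 3 Consistent Depth Up-Scaling with Signed Gates

### 3.1 Signed Stacking

Given gates $a=(a_1,\dots,a_M)$, define the depth-$ML$ model by

$$\hat B_k:=\Psi_{k,a_M}\circ\dots\circ\Psi_{k,a_1},\qquad \hat x_{k+1}=\hat B_k(\hat x_k),\qquad\hat x_0=x_0.$$

Its prediction is denoted by $\hat p$.

**Definition 1** (Admissible gates)**.** *A vector $a$ with nonzero entries is admissible if its partial sums $c_j:=a_1+\dots+a_j$ lie in $[0,1]$, $c_M=1$, and*

$$\kappa:=1-\sum_{j=1}^Ma_j^2\ge0.$$

*It is balanced if in addition $\kappa=0$.*

Scaled stacking is admissible with $\kappa=1-1/M$. *Signed stacking* uses the following balanced gates.

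**Proposition 1.** *Let $M\ge3$, $M_+=\lceil M/2\rceil$, $M_-=\lfloor M/2\rfloor$, and*

$$a_\pm:=\frac1M\left(1\pm\sqrt{(M-1)M_\mp/M_\pm}\right).$$

*Then $M_+$ copies of $a_+$ and $M_-$ copies of $a_-$ can be ordered into a balanced vector, and*

$$\tfrac13M^{-1/2}\le|a_\pm|\le\min\{0.7,\ M^{-1/2}+M^{-1}\}.$$

For $M=3$ the gates are $(\frac23,-\frac13,\frac23)$. The scalar block $x\mapsto(1+h)x$ shows the effect:

$$\left(1+\tfrac h3\right)^3=1+h+\tfrac{h^2}3+\tfrac{h^3}{27},\qquad\left(1+\tfrac{2h}3\right)^2\left(1-\tfrac h3\right)=1+h-\tfrac{4h^3}{27}.$$

Growing by $a$ and then by $b$ produces the gates $(a_ib_j)$ in lexicographic order. Their partial sums are convex combinations of those of $a$, and the sums of squares multiply. Balanced gates thus remain balanced, so the bounds below hold after any number of such expansions with the same constants.

### 3.2 Forward Consistency

Our first result needs no relation between the residual sizes and the depth.

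**Theorem 1** (Zeroth-order consistency)**.** *Let $a$ be admissible.*

*(i) Let $\varepsilon_k\le1$ bound $A_k$, $F_k$, their Jacobians, and the Lipschitz constants of those Jacobians. Let $\Gamma\ge1$ be a Lipschitz constant for every composition of consecutive base blocks. Then, for an absolute constant $C$,*

$$\max_k\|\hat x_k-x_k\|\le C\,\Gamma\sum_{k<L}\left(\kappa\varepsilon_k^2+\varepsilon_k^3\right).$$

*(ii) Under Assumptions 1 and 2, balanced gates satisfy*

$$\max_k\|\hat x_k-x_k\|=\mathcal O(L^{-2}),\qquad D_{\rm KL}(p\,\|\,\hat p)=\mathcal O(L^{-4}),$$

*uniformly in $M$, $a$ and the input.*

Uniformity in $M$ is delicate because $\sum_j|a_j|$ grows like $\sqrt M$. We factor out the flow of the block, after which errors accumulate through $\sum_ja_j^2$ alone.

For $\beta<1$, part (i) gives $L^{1-3\beta}$ at best. However, the leading part of the cubic error is odd in $\sigma_k$ and cancels across layers. The next theorem shows that this cancellation survives training. Define

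$$\eta:=\kappa L^{1-2\beta}+L^{-2\beta}.\tag{2}$$

**Theorem 2** (All residual scales)**.** *Suppose Assumptions 1 and 3 hold, and let $\delta\in(0,1)$. There are $C,L_0$, depending only on $\delta,R,\Lambda$, the normalization and the dimensions, with the following property. For every $L\ge L_0$ and admissible $a$, on an event of probability at least $1-\delta$,*

$$\max_k\|\hat x_k-x_k\|\le C\eta,\qquad D_{\rm KL}(p\,\|\,\hat p)\le C\eta^2.$$

*One event serves all inputs and all trained objects allowed by the assumptions. If all $A_k^0,F_k^0$ vanish, the bounds hold surely.*

### 3.3 Backward Consistency

Let $\lambda_k:=\nabla_{x_k}\ell(x_L)$ and $\hat\lambda_k:=\nabla_{\hat x_k}\ell(\hat x_L)$ be the adjoint states. Let $g_k:=\nabla_{\theta_k}\ell(x_L)$. Let $g_{k,j}$ be the gradient of $\ell(\hat x_L)$ in the parameters of the $j$-th copy of block $k$, with the gates held fixed.

**Theorem 3** (First-order consistency)**.** *In the setting and on the event of Theorem 2, for all $k$ and $j$,*

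$$\|\hat\lambda_k-\lambda_k\|\le C\eta,\qquad\frac1h\Big\|\sum_{j=1}^Mg_{k,j}-g_k\Big\|\le C\eta,\qquad\Big\|\frac{g_{k,j}}{a_jh}-\frac{g_k}h\Big\|\le C(u+\eta).$$

*Consequently, for all parameter directions $v_0,\dots,v_{L-1}$,*

$$\Big|\sum_{k,j}\langle g_{k,j},v_k\rangle-\sum_k\langle g_k,v_k\rangle\Big|\le C\eta\sum_kh\|v_k\|.\tag{3}$$

The bounds are uniform in the data, so the gradient bounds pass to the expected loss. At $\beta=1$, Han et al. (2026) prove (3) with the factor $L^{-1}$ for scaled stacking. Signed stacking gives $L^{-2}$, so a descent direction needs a margin $L$ times smaller to survive growth. The third bound shows that each copy receives the gradient of its parent, multiplied by its gate, to leading order.

## 4 Optimality

A *copy model* is any finite sequence of base sublayers, each with a real gate $a_j$ on its residual, together with the base embedding and readout. The length, order and gates are arbitrary, and may be chosen after seeing the weights and the input.

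We require only $|a_j|\le\gamma$ for a fixed $\gamma<1$. Some restriction of this kind is necessary, since the base model is itself a copy model. Scaled stacking with $M\ge2$ and signed stacking both satisfy it with $\gamma=0.7$.

**Theorem 4** (Lower bounds)**.** *Fix $\beta\in[\frac12,1]$ and $\gamma,\delta\in(0,1)$. There are $c>0$, an input, and a family of single-head RMSNorm Transformers with $d=6$, satisfying Assumptions 1 and 3, for which the following holds for all large $L$ with probability at least $1-\delta$.*

*(i) The terminal state $\hat x$ of every copy model with $|a_j|\le\gamma$ satisfies*

$$\|\hat x-x_L\|\ge cL^{-2\beta},\qquad D_{\rm KL}(p\,\|\,\hat p)\ge cL^{-4\beta}.$$

*(ii) Suppose in addition that all gates are nonnegative, or that each sublayer is copied at most $M$ times and $|a_j|\le\gamma M^{-1/2}$. Then*

$$\|\hat x-x_L\|\ge cL^{1-2\beta},\qquad D_{\rm KL}(p\,\|\,\hat p)\ge cL^{2-4\beta}.$$

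*For $\beta=1$, the family can be chosen nonrandom and satisfying Assumption 2.*

Signed stacking therefore attains the optimal rate at every scale. Its gates have magnitude $(1+o(1))M^{-1/2}$, which is asymptotically the smallest possible, including the constant. At $\beta=\frac12$, scaled stacking changes the prediction of this model by a constant amount however deep the base model is.

## 5 Conclusions

The leading error of in-place duplication is proportional to the quadratic variation lost by the gates. Restoring it gains a factor $L$ in the forward and backward bounds and extends consistency to the scale $L^{-1/2}$. The construction uses no data and only rescales output matrices. No copy model with gate magnitudes bounded below one has a better worst-case forward rate.

## 6 Discussions

Negative substeps and power-sum conditions are classical in composition methods (Yoshida, 1990), and George et al. (2021) compose Euler steps of complex length. Those methods aim at the exact flow, whereas we aim at the original discrete block. The role of $\kappa$ is that of the correction of Wong & Zakai (1965), in the pathwise spirit of Föllmer (1981). The pattern $(\frac23,-\frac13,\frac23)$ also generates Bourbaki's nowhere differentiable function (see Okamoto, 2005).

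Several proof devices are borrowed. Factoring out a flow is the method of Doss (1977) and Sussmann (1978). Lemma 5 is a discrete form of the flow estimates of Kunita (1990), combined with the treatment of anticipating drifts by Ocone & Pardoux (1989). Bayer et al. (2022) and Gassiat & Suciu (2024) study related questions for residual networks through rough paths.

The results have limits. For $M=2$, the two balance equations force one gate to vanish. Depth can still be doubled at the improved rate by tripling every other block, since the proofs allow a different balanced vector for each block. Theorems 2 and 3 use more smoothness than Theorem 1, and their constants depend on the dimensions. Theorem 4 does not cover schemes that alter the inner weights or add residual streams. We report no experiments, and the effect of signed gates on long continued training remains open.

## A Theoretical Analysis

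Constants $C$ may change from line to line. They never depend on $L$, $k$, $M$ or $a$.

### A.1 Well-Definedness and Regularity

**Proof of Proposition 1.** In the sum of the gates, the two square-root contributions are $\pm\sqrt{(M-1)M_+M_-}/M$ and cancel. Hence the sum is $1$, and the sum of squares is

$$\frac1M+\frac{(M-1)(M_-+M_+)}{M^2}=1.$$

Also $a_-<0<a_+$, and $a_+-a_-=\sqrt{(M-1)/(M_+M_-)}\le1$.

Order the gates greedily. Suppose the current sum is $c\in[0,1]$ and some gates remain. The remaining gates sum to $1-c\ge0$, so an $a_+$ remains. Append it if $c+a_+\le1$. Otherwise an $a_-$ must remain, and we append that, since $c+a_->1-a_++a_-\ge0$.

The size bounds are immediate for $M=3$. For $M\ge4$,

$$\frac{\sqrt{M-1}-1}M\le|a_-|\le a_+\le\frac{\sqrt{M-1}+1}M.$$

The middle inequality holds because $M(a_++a_-)$ equals $2$ for even $M$ and $2-2/\sqrt{M+1}$ for odd $M$. The left side times $\sqrt M$ is increasing and exceeds $\frac13$ at $M=4$. The right side is decreasing, is below $0.7$ at $M=4$, and is at most $M^{-1/2}+M^{-1}$. ∎

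For a single pair $(A,F)$ we drop the index $k$. Let $\varphi_t$ be the flow of $f:=A+F$. Put $c_0=0$ and

$$q:=DF\,A-\tfrac12Df\,f,\qquad G_{i,j}:=\Psi_{a_j}\circ\dots\circ\Psi_{a_{i+1}}\quad(0\le i\le j\le M).$$

**Lemma 1.** *Let $a$ be admissible. Let $\varepsilon\le1$ bound $A$, $F$, their Jacobians, and the Lipschitz constants of those Jacobians. Then, for an absolute constant $C$,*

$$\|\hat B-B+\kappa q\|_{C^0}\le C\varepsilon^3,\qquad\|q\|_{C^0}\le3\varepsilon^2,\qquad\|G_{0,j}-\mathrm{id}\|_{C^0}\le C\varepsilon.$$

*Proof.* The product rule gives $\|q\|_{C^0}\le3\varepsilon^2$ and $\operatorname{Lip}(q)\le6\varepsilon^2$. Taylor's formula gives

$$\|\Psi_t-\mathrm{id}-tf-t^2DF\,A\|_{C^0}\le\tfrac12|t|^3\varepsilon^3,\qquad\|\varphi_t-\mathrm{id}-tf-\tfrac{t^2}2Df\,f\|_{C^0}\le\tfrac83|t|^3\varepsilon^3.$$

Fix $x$, and set $y_j=G_{0,j}(x)$ and $e_j=y_j-\varphi_{a_j}(y_{j-1})$. Since $|a_j|\le1$,

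$$\|e_j-a_j^2q(y_{j-1})\|\le4a_j^2\varepsilon^3,\qquad\sum_j\|e_j\|\le7\varepsilon^2.\tag{4}$$

For $|t|\le1$ we have $\|D\varphi_t-I\|\le e^{2\varepsilon}-1\le7\varepsilon$. The group property of the flow gives the telescoping identity

$$y_j-\varphi_{c_j}(x)=\sum_{i\le j}\big[\varphi_{c_j-c_i}(y_i)-\varphi_{c_j-c_i}(y_i-e_i)\big]=\sum_{i\le j}e_i+\mathcal O(\varepsilon^3).$$

In particular, $\|y_j-x\|\le C\varepsilon$. By (4), it follows that $e_i=a_i^2q(x)+\mathcal O(a_i^2\varepsilon^3)$. Therefore

$$\hat B(x)=\varphi_1(x)+(1-\kappa)q(x)+\mathcal O(\varepsilon^3).$$

Subtract $B(x)=\varphi_1(x)+q(x)+\mathcal O(\varepsilon^3)$. ∎

**Lemma 2.** *Let $H_i=\mathrm{id}+\psi_i$ be $C^r$ maps, and let $z_i=H_i(z_{i-1})$. Suppose $\|D^s\psi_i(z_{i-1})\|\le\varepsilon_i$ for $0\le s\le r$, with $\sum_i\varepsilon_i\le K$. Then the derivatives of $H_i\circ\dots\circ H_1-\mathrm{id}$ at $z_0$, of orders $0,\dots,r$, are bounded by $C(r,K)$.*

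*Proof.* Order zero is the triangle inequality. For $J_i^s:=D^s(H_i\circ\dots\circ H_1)(z_0)$, the chain rule gives

$$J_i^s=J_{i-1}^s+D\psi_i(z_{i-1})J_{i-1}^s+Q_i^s.\tag{5}$$

Here $Q_i^1=0$. For $s\ge2$, $Q_i^s$ is a sum of at most $C(s)$ terms $D^l\psi_i(z_{i-1})[J_{i-1}^{s_1},\dots,J_{i-1}^{s_l}]$, with $2\le l\le s$ and $s_1,\dots,s_l<s$. By induction on $s$, we have $\|Q_i^s\|\le C\varepsilon_i$. Discrete Gronwall then bounds $J_i^s$. ∎

**Lemma 3.** *If $\|A\|_{C^9},\|F\|_{C^9}\le\Lambda$ and $a$ is admissible, then $\|G_{i,j}-\mathrm{id}\|_{C^7}\le C$.*

*Proof.* For $|t|\le1$ and $c\in[0,1]$, let $H_{t,c}:=\varphi_{-c-t}\circ\Psi_t\circ\varphi_c$. The map $(t,x)\mapsto H_{t,c}(x)-x$ is bounded in $C^9$, uniformly in $c$. It vanishes at $t=0$. So does its $t$-derivative, because $\Psi_t$ and $\varphi_t$ agree to first order at $t=0$. Hence $\|H_{t,c}-\mathrm{id}\|_{C^7}\le Ct^2$. Now

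$$G_{i,j}=\varphi_{c_j}\circ H_{a_j,c_{j-1}}\circ\dots\circ H_{a_{i+1},c_i}\circ\varphi_{-c_i}.$$

Lemma 2 applies to the middle factors because $\sum_la_l^2\le1$. The two outer flows differ from the identity by maps bounded in $C^7$. ∎

**Lemma 4.** *Under Assumption 3, for admissible $a$,*

$$\hat B_k-B_k=u^3\sigma_k\Xi_k+E_k,\qquad\|\Xi_k\|_{C^4}\le C,\qquad\|E_k\|_{C^2}\le Ch\eta.\tag{6}$$

*Here $\Xi_k$ is nonrandom and vanishes if $A_k^0=F_k^0=0$. Moreover, with $\theta$ shared by the copies and evaluated at $\theta_k$,*

$$\|\partial_\theta(\hat B_k-B_k)\|_{C^0}\le Ch\eta,\qquad\|G_{i,j}-\mathrm{id}\|_{C^1}\le Cu.\tag{7}$$

*Proof.* Fix a realization of the trained objects, and consider the residual pair

$$\big(sA_k^0+r\tilde A_k,\ sF_k^0+r\tilde F_k\big),\qquad|s|,|r|\le1.$$

Regard $(\theta,s,r)$ as further state coordinates with zero residual. Multiply the pair by a smooth cutoff in these coordinates that equals one for $\|\theta-\theta_k\|\le\frac12$ and $|s|,|r|\le1$. Lemma 3 then bounds $G_{i,j}(x)-x$ in $C^7$ on this region, jointly in $(x,\theta,s,r)$. This map vanishes at $s=r=0$. Evaluating at $(s,r)=(u\sigma_k,h)$ gives the second bound in (7).

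Let $\Omega(x,\theta,s,r):=\hat B-B+\kappa q$ for this pair. It is also bounded in $C^7$. By Lemma 1, $\Omega=\mathcal O((|s|+|r|)^3)$ near $s=r=0$. Its derivatives in $(s,r)$ of order at most two therefore vanish at $s=r=0$, identically in $(x,\theta)$.

Put $\Xi_k:=\frac16\partial_s^3\Omega|_{s=r=0}$. It is bounded in $C^4$, depends only on $A_k^0,F_k^0$ and $a$, and vanishes when $A_k^0=F_k^0=0$. Taylor's formula gives, in the $C^2$ norm in $x$,

$$\|\Omega-s^3\Xi_k\|_{C^2}\le C|r|(|s|+|r|)^2+C(|s|+|r|)^4.$$

At $(s,r)=(u\sigma_k,h)$, the right side is at most $Chu^2$, since $u^2\le h\le u$. Also $\kappa\|q\|_{C^2}\le C\kappa u^2$. As $h\eta=\kappa u^2+hu^2$, this proves (6).

Finally, $\partial_\theta\Omega$ and $\partial_\theta q$ vanish at $r=0$. Their $r$-derivatives are $\mathcal O((|s|+|r|)^2)$ and $\mathcal O(|s|+|r|)$, respectively. Integrating in $r$ gives

$$\|\partial_\theta(\hat B_k-B_k)\|_{C^0}\le C(hu^2+\kappa hu)\le Ch\eta.\qquad∎$$

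The next lemma uses two standard inequalities. For finite-dimensional martingale differences $d_i$ and $r\ge2$, the Burkholder and Minkowski inequalities give

$$\Big\|\max_k\big\|\textstyle\sum_{i\le k}d_i\big\|\Big\|_{L^r}^2\le C\sum_i\|d_i\|_{L^r}^2.\tag{8}$$

For a $C^1$ map $V$ on a unit cube $Q\subset\mathbb R^m$ and $r>m$, Morrey's inequality gives

$$\sup_Q\|V\|^r\le C\int_Q\big(\|V\|^r+\|DV\|^r\big).\tag{9}$$

**Lemma 5.** *Let $Y_0,\dots,Y_{L-1}$ be nonrandom fields on $\mathbb R^m$ with $\|Y_k\|_{C^4}\le\Lambda$. There are $C,L_0$, depending only on $\delta,R,\Lambda,m$, such that for $L\ge L_0$ the following holds with probability at least $1-\delta$. For all fields $W_k$ with $\|W_k\|_{C^2}\le\Lambda h$, the maps*

$$X_0=\mathrm{id},\qquad X_{k+1}=(\mathrm{id}+u\sigma_kY_k+W_k)\circ X_k$$

*satisfy*

$$\|DX_k(z)\|+\|D^2X_k(z)\|+\|DX_k(z)^{-1}\|\le C\qquad(k\le L,\ \|z\|\le R).$$

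*If all $Y_k$ vanish, this holds surely.*

*Proof.* Take $L$ so large that $u\Lambda\le\frac12$. Let $\Phi_k$ be the map $X_k$ obtained when all $W_i$ vanish. It is a diffeomorphism, since each factor is the identity plus a contraction. Put $N_k:=(D\Phi_k)^{-1}$.

*Moments at one point.* Fix $z$ and $1\le s\le4$. By (5), the increment $D^s\Phi_{k+1}(z)-D^s\Phi_k(z)$ is $u\sigma_k$ times a function of $\sigma_0,\dots,\sigma_{k-1}$. That function is bounded by $\Lambda\|D^s\Phi_k(z)\|$ plus a polynomial in the norms of the derivatives of orders $1,\dots,s-1$.

Suppose inductively that all moments of these lower derivatives are bounded. By (8), the numbers $\mu_k:=\big\|\max_{i\le k}\|D^s\Phi_i(z)\|\big\|_{L^r}^2$ satisfy

$$\mu_k\le C+Cu^2\sum_{i<k}\mu_i.$$

Since $Lu^2\le1$, Gronwall gives $\mu_L\le C$ for each $r\ge2$, uniformly in $z$. Similarly,

$$N_{k+1}=N_k-u\sigma_kN_k\,DY_k(\Phi_k)+\mathcal O(u^2\|N_k\|).$$

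Apply (8) to the middle terms and Cauchy–Schwarz to the sum of the remainders. This gives the same recursion, and hence the same moment bounds, for $\max_k\|N_k(z)\|$.

*A bound at all points.* Let $V_k:=(D\Phi_k,D^2\Phi_k,D^3\Phi_k,N_k)$. Since $DN_k=-N_k(D^2\Phi_k)N_k$, the first step bounds all moments of $\max_k(\|V_k(z)\|+\|DV_k(z)\|)$. Use (9) with $r=m+1$, followed by Markov's inequality. For $\iota\in\mathbb Z^m$,

$$\mathbb P\Big(\max_k\sup_{\iota+[0,1]^m}\|V_k\|>K(1+\|\iota\|)\Big)\le CK^{-m-1}(1+\|\iota\|)^{-m-1}.$$

The right side is summable in $\iota$. For a large enough $K=K(\delta,\Lambda,m)$, we conclude that with probability at least $1-\delta$,

$$\|V_k(z)\|\le K(1+\|z\|)\qquad\text{for all }k,z.\tag{10}$$

If all $Y_k$ vanish, (10) is automatic. The rest of the proof is deterministic.

*Adding the drift.* Define

$$H_k:=\Phi_{k+1}^{-1}\circ(\Phi_{k+1}+W_k\circ\Phi_k),\qquad\text{so that}\quad X_k=\Phi_k\circ H_{k-1}\circ\dots\circ H_0.$$

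Let $\|z_0\|\le R$ and $z_{k+1}=H_k(z_k)$. The curve

$$\zeta(t)=\Phi_{k+1}^{-1}\big(\Phi_{k+1}(z_k)+tW_k(\Phi_k(z_k))\big),\qquad0\le t\le1,$$

joins $z_k$ to $z_{k+1}$. By (10), $\|\zeta'\|\le K\Lambda h(1+\|\zeta\|)$. All these curves therefore lie in the ball of radius $(1+R)e^{K\Lambda}$, where the $V_k$ are uniformly bounded.

The first three derivatives of $\Phi_{k+1}^{-1}$ at $\Phi_{k+1}(\zeta(t))$ are polynomials in $V_{k+1}(\zeta(t))$, so they are bounded too. Differentiate the identity

$$H_k-\mathrm{id}=\int_0^1D(\Phi_{k+1}^{-1})\big(\Phi_{k+1}+tW_k\circ\Phi_k\big)\,(W_k\circ\Phi_k)\,dt$$

at most twice at $z_k$. Every term contains one factor $W_k$, $DW_k$ or $D^2W_k$, and its other factors are bounded. Hence $\|D^s(H_k-\mathrm{id})(z_k)\|\le Ch$ for $s\le2$.

Lemma 2 and (10) now bound $DX_k(z_0)$ and $D^2X_k(z_0)$. For large $L$, we also have $\|DX_k(z_0)^{-1}\|\le(1-Ch)^{-L}\|N_k(z_k)\|\le C$. ∎

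### A.2 Forward Consistency

**Proof of Theorem 1.** (i) Write $B_{i:k}=B_{k-1}\circ\dots\circ B_i$, with $B_{k:k}=\mathrm{id}$. Then

$$\hat x_k-x_k=\sum_{i<k}\big[B_{i+1:k}(\hat B_i(\hat x_i))-B_{i+1:k}(B_i(\hat x_i))\big].$$

By Lemma 1, the $i$-th term has norm at most $C\Gamma(\kappa\varepsilon_i^2+\varepsilon_i^3)$.

(ii) Multiply all residuals by a smooth cutoff that equals one on the ball of radius $(R_1+R_2)/2$ and is supported inside the ball of radius $R_2$. The base trajectory is unchanged. The modified model has $\varepsilon_k\le C/L$ and $\Gamma\le\prod_k(1+\varepsilon_k)^2\le C$, so (i) bounds its error by $CL^{-2}$.

By Lemma 1, every sublayer input of the modified up-scaled model is within $C/L$ of some $x_k$. For large $L$ the cutoff is therefore inactive, and the bound holds for the original model.

The KL divergence between two softmax distributions is a Bregman divergence of log-sum-exp, whose Hessian is at most $I$. The logits are Lipschitz in the state, so

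$$D_{\rm KL}(p\,\|\,\hat p)\le C\|\hat x_L-x_L\|^2.\tag{11}$$

This completes the proof. ∎

**Proof of Theorem 2.** We place both models in one system, with an extra constant coordinate $\tau$ that interpolates between them.

First, $\|F_k\circ(\mathrm{id}+A_k)-F_k\|_{C^2}\le Cu^2\le Ch$. Hence

$$B_k=\mathrm{id}+u\sigma_k(A_k^0+F_k^0)+E_k',\qquad\|E_k'\|_{C^2}\le Ch.$$

Note that $u^2\le\eta\le2$. Fix a smooth, compactly supported $\chi$ with $\chi(\tau)=\tau$ on $[0,2]$, and define

$$Y_k(x,\tau):=\Big(A_k^0(x)+F_k^0(x)+\chi(\tau)\frac{u^2}\eta\Xi_k(x),\ 0\Big),\qquad W_k(x,\tau):=\Big(E_k'(x)+\frac{\chi(\tau)}\eta E_k(x),\ 0\Big).$$

By (6), the $Y_k$ are nonrandom and bounded in $C^4$, and $\|W_k\|_{C^2}\le Ch$. Apply Lemma 5 with radius $R+2$. Its event depends only on the $Y_k$ and the signs, so it serves all inputs and trained objects. If all $A_k^0,F_k^0$ vanish, so do the $Y_k$.

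Write $X_k(x_0,\tau)=(\xi_k(x_0,\tau),\tau)$. For $\tau\in[0,\eta]$, the $k$-th step acts on $x$ as $B_k+(\tau/\eta)(\hat B_k-B_k)$. Thus $\xi_k(x_0,0)=x_k$ and $\xi_k(x_0,\eta)=\hat x_k$.

Lemma 5 bounds $\partial_\tau\xi_k$, so $\|\hat x_k-x_k\|\le C\eta$. Inequality (11) gives the KL bound. ∎

### A.3 Backward Consistency

**Proof of Theorem 3.**

*Adjoints.* Let $J_k=\partial_x\xi_k(x_0,0)$ and $\hat J_k=\partial_x\xi_k(x_0,\eta)$. The matrix $DX_k$ is block triangular, so Lemma 5 bounds $J_k$, $\hat J_k$ and their inverses. It also bounds $\partial_\tau\partial_x\xi_k$. Therefore

$$\|\hat J_k-J_k\|\le C\eta,\qquad\|\hat J_k^{-1}-J_k^{-1}\|=\|\hat J_k^{-1}(J_k-\hat J_k)J_k^{-1}\|\le C\eta.$$

By Assumption 1, $\nabla\ell$ is bounded and Lipschitz. The chain rule gives

$$\lambda_k=(J_LJ_k^{-1})^\top\nabla\ell(x_L),\qquad\hat\lambda_k=(\hat J_L\hat J_k^{-1})^\top\nabla\ell(\hat x_L).$$

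Both adjoints are thus bounded, and they differ by at most $C\eta$.

*Summed gradients.* With $y'=y+tA_k(y)$, differentiating (1) gives

$$\partial_\theta\Psi_{k,t}(y)=th\big[\partial_\theta\tilde A_k(y)+\partial_\theta\tilde F_k(y')+t\,DF_k(y')\,\partial_\theta\tilde A_k(y)\big].\tag{12}$$

In particular, $\|\partial_\theta B_k\|_{C^1}\le Ch$. Moreover,

$$g_k=\partial_\theta B_k(x_k)^\top\lambda_{k+1},\qquad\sum_jg_{k,j}=\partial_\theta\hat B_k(\hat x_k)^\top\hat\lambda_{k+1}.$$

In the second expression, replace in turn $\hat B_k$ by $B_k$, $\hat x_k$ by $x_k$, and $\hat\lambda_{k+1}$ by $\lambda_{k+1}$. By (7), Theorem 2 and the adjoint bound, each replacement costs at most $Ch\eta$. This proves the second bound. Pairing with $v_k$ and summing over $k$ gives (3).

*Individual copies.* Put $y_j=G_{0,j}(\hat x_k)$. Then

$$g_{k,j}=\partial_\theta\Psi_{k,a_j}(y_{j-1})^\top DG_{j,M}(y_j)^\top\hat\lambda_{k+1}.$$

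By (7), $y_{j-1}=\hat x_k+\mathcal O(u)$ and $DG_{j,M}=I+\mathcal O(u)$. By (12), both $g_{k,j}/(a_jh)$ and $g_k/h$ therefore equal

$$(\partial_\theta\tilde A_k+\partial_\theta\tilde F_k)(x_k)^\top\lambda_{k+1}+\mathcal O(u+\eta).\qquad∎$$

### A.4 Lower Bounds

**Proof of Theorem 4.** Put $\gamma'=(1+\gamma)/2$, $\mu=(\gamma+\gamma')/2$ and $\alpha=(\gamma'-\gamma)/2$.

*The model.* Use a one-token input, so that attention is linear in the normalized state. Set the feed-forward output matrices to zero. Up to a constant gain, RMSNorm is $\operatorname{Norm}(x)=x/\sqrt{\epsilon_0+\|x\|^2}$. Let $\rho=\sqrt{1+\epsilon_0}$.

Index the six coordinates by $(i,l)\in\{-1,0,1\}\times\{0,1\}$. Choose the product of the value and output matrices so that

$$A_k(x)^{i,l}=w(x)\,(iu\sigma_k-lh)\,x^{i,l},\qquad w(x):=\frac\rho{\sqrt{\epsilon_0+\|x\|^2}}.$$

Assumption 3 holds with $A_k^0=\rho\operatorname{diag}(i)\operatorname{Norm}$, $\tilde A_k(\cdot,\theta)=\theta\operatorname{Norm}$ and $\theta_k=-\rho\operatorname{diag}(l)$.

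Let $x_0^{0,0}=1$, and let the other five coordinates of $x_0$ equal a constant $\nu>0$ chosen below. No gated sublayer changes the coordinate $(0,0)$. Hence $0<w\le1$ along the trajectory of every copy model.

*The base trajectory.* Let $L\ge16$ and $w_k=w(x_k)$. Since $w_k$ depends only on earlier signs, $u\sum_{m<k}w_m\sigma_m$ is a martingale with variance at most $1$. By Doob's inequality, its absolute value stays at most $\delta^{-1/2}$ with probability at least $1-\delta$.

We have $|\log(1+t)-t|\le t^2$ for $|t|\le\frac12$. On this event, it follows that

$$|\log(x_k^{i,l}/\nu)|\le\delta^{-1/2}+1+L(2u)^2\le K:=\delta^{-1/2}+5\qquad\text{for }(i,l)\ne(0,0).$$

Choose $\nu$ so small that $\rho^2/(\rho^2+5\nu^2e^{2K})\ge\gamma'^2$. Then $w_k\ge\gamma'=\mu+\alpha>\frac12$ for all $k\le L$.

For $\beta=1$, the same bounds hold for every sign sequence. Taking all signs positive and absorbing $A_k^0$ into $\tilde A_k$ gives the nonrandom family, which satisfies Assumption 2.

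*Three statistics of a copy model.* Consider a copy model with $|a_j|\le\gamma$, and discard its feed-forward sublayers, which act as the identity. Suppose its $j$-th attention sublayer copies block $k_j$ and has input $y_{j-1}$. Put $b_j=a_jw(y_{j-1})$. Then $b_j$ has the sign of $a_j$, $|b_j|\le|a_j|\le\mu-\alpha$, and

$$\hat x^{i,l}=x_0^{i,l}\prod_j\big(1+b_j(iu\sigma_{k_j}-lh)\big),\qquad x_L^{i,l}=x_0^{i,l}\prod_{k<L}\big(1+w_k(iu\sigma_k-lh)\big).$$

All factors are positive. Set $\Delta^{i,l}=\log(x_L^{i,l}/\hat x^{i,l})$ and $\Delta=\max_{i,l}|\Delta^{i,l}|$. Then

$$\|\hat x-x_L\|\ge\nu e^{-K}(1-e^{-\Delta})\ge c\min\{1,\Delta\}.\tag{13}$$

For a function $\phi$ on $[-1,1]$, write $[\phi]:=\sum_{k<L}\phi(w_k)-\sum_j\phi(b_j)$. Define

$$U(b):=-\log(1-bh),\qquad S_l(b):=-\log\Big(1-\frac{b^2u^2}{(1-lbh)^2}\Big),\quad l\in\{0,1\}.$$

The product formulas give $[U]=-\Delta^{0,1}$ and $[S_l]=2\Delta^{0,l}-\Delta^{1,l}-\Delta^{-1,l}$, in which the signs $\sigma_k$ cancel. Hence

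$$|[U]|\le\Delta,\qquad|[S_l]|\le4\Delta.\tag{14}$$

Since $u^2\le h$, the following hold uniformly for $|b|\le1$:

$$U=bh\,(1+\mathcal O(h)),\qquad S_0=b^2u^2(1+\mathcal O(h)),\qquad S_1-S_0=2hS_0\,(b+\mathcal O(h)).$$

The last relation follows from the mean value theorem for $-\log(1-t)$ and the expansion $(1-bh)^{-2}-1=2h(b+\mathcal O(h))$. Take $L$ so large that the $\mathcal O(h)$ terms in the two functions $\phi$ below have magnitude at most $\alpha/2$.

*Arbitrary gates.* Take

$$\phi:=S_1-(1+2\mu h)S_0=2hS_0\,\big(b-\mu+\mathcal O(h)\big).$$

Since $S_0\ge0$ and $b_j\le\mu-\alpha$, we have $\phi(b_j)\le0$ for every $j$. Since $S_0(w_k)\ge u^2/4$ and $w_k\ge\mu+\alpha$, we have $\phi(w_k)\ge\alpha hu^2/4$. By (14),

$$12\Delta\ge[\phi]\ge\alpha u^2/4.$$

*Nonnegative gates.* Take

$$\phi:=S_0-\mu Lu^2U=Lu^2U\,\big(b-\mu+\mathcal O(h)\big).$$

Now $U(b_j)\ge0$, so $\phi(b_j)\le0$. Since $U(w_k)\ge h/2$, we have $\phi(w_k)\ge\alpha u^2/4$. By (14) and $Lu^2\le1$,

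$$5\Delta\ge[\phi]\ge\alpha Lu^2/4.$$

*Small gates.* Suppose there are at most $ML$ attention copies and $|a_j|\le\gamma M^{-1/2}$. Then $\sum_jb_j^2\le\gamma^2L$, and

$$4\Delta\ge[S_0]\ge Lu^2\big(\gamma'^2-\gamma^2-\mathcal O(h)\big).$$

Together with (13), these three estimates prove the state bounds.

*Predictions.* Use a vocabulary of seven tokens with logits $(\operatorname{Norm}(x),0)$. All probabilities are at least $e^{-2}/7$, so the logits $\log(p_i/p_7)$ are Lipschitz functions of the probabilities. Pinsker's inequality then gives

$$D_{\rm KL}(p\,\|\,\hat p)\ge c\,\|\operatorname{Norm}(\hat x)-\operatorname{Norm}(x_L)\|^2.$$

On the hyperplane $x^{0,0}=1$, we have $x=\operatorname{Norm}(x)/\operatorname{Norm}(x)^{0,0}$. At $x_L$ the denominator is at least $1/(2\rho)$. This inverse is therefore Lipschitz within distance $1/(4\rho)$ of $\operatorname{Norm}(x_L)$. It follows that

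$$D_{\rm KL}(p\,\|\,\hat p)\ge c\min\{1,\|\hat x-x_L\|^2\},$$

which gives both KL bounds. ∎
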